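# One Rank Test Suffices for Exact Learning of Constant Depth μ-Perceptron Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and complete proof of the theorem of Marchand and Hadjifaradji that constant depth μ-perceptron networks, with weights in $\{-1,0,+1\}$ and arbitrary thresholds, are exactly learnable under product distributions. The event that a given variable decides the output splits into independent constraints on blocks of the other variables. A single test on $2\times2$ matrices finds these blocks, and every subtree of the network is the set difference of two blocks. The whole skeleton is thus obtained at once, without classifying the perceptrons. The learner meets the original sample bound, saves a factor of the depth in the time bound, and tolerates classification noise.

## 1 INTRODUCTION

A μ-perceptron network, or read-once threshold formula, is a neural net whose connections form a tree. Such networks can be learned with the help of membership queries [2, 4]. From random examples alone, statistical methods learn certain read-once formulas under special distributions [3], and read-once AND/OR/NOT formulas under all product distributions [8]. Marchand and Hadjifaradji [6] reached threshold gates of unbounded fan-in: at constant depth, the target can be identified exactly under any product distribution.

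Their argument, the only one we know for this theorem, sorts perceptrons into five types. Each type has its own routine for recognizing bottom level perceptrons, and four nested loops call these routines in the required order while contracting the network. Several of the supporting proofs are omitted or sketched.

We prove the theorem, within the same sample and time bounds, by means of a simpler learner. It applies one test to triples of input variables and reads the skeleton from the identity
$$V(a)=B_j(i)\setminus B_i(j).$$
Here $V(a)$ is the set of variables below a node $a$, and $B_j(i)$, $B_i(j)$ are connected components of graphs produced by the test. There is no search for bottom level perceptrons and no contraction.

Several ingredients have earlier sources. From [6] we take the positive form, the use of influences to find the weights, and the idea that strong unimodality makes triples of variables informative. The *coinfluence* of [6] is a normalized determinant of our test matrix. That determinant is also an instance of the *commutator* which Shpilka and Volkovich use to find variable-disjoint factors of polynomials [9] and to reconstruct arithmetic read-once formulas [10]. Tests on singular values are familiar from the learning of latent trees [1]. Lemma 1(1) is a weak form of Newton's inequalities, with a folklore proof, and Lemma 2(2) is the usual argument for the Poincaré inequality (see [7]). Our contribution is the block argument of Lemmas 3 and 4. The only result we quote without proof is Hoeffding's inequality.

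## 2 DEFINITIONS

A *perceptron* with Boolean inputs $y_i$, weights $w_i\in\{-1,0,+1\}$ and real threshold $\theta$ outputs 1 if $\sum w_iy_i>\theta$, and 0 otherwise. A *μ-perceptron network* is a rooted tree whose internal nodes are perceptrons and whose leaves are distinct variables among $x_1,\dots,x_n$. We identify a node $y$ with the function it computes, and write $V(y)$ for the set of variables in its subtree. The target $f$ has *depth* at most $d$, where $d\ge1$: no path from a leaf to the root contains more than $d$ perceptrons.

The learner receives independent examples $(\mathbf x,f(\mathbf x))$, with $\mathbf x$ drawn from an unknown product distribution on $\{0,1\}^n$. It *exactly learns* $f$ if, with probability at least $1-\delta$, it returns a network that agrees with $f$ everywhere. As in [6], it is given $d$ and a number $\epsilon>0$ (there called $\epsilon_s$) such that every variable and every nonconstant perceptron takes each of its two values with probability at least $\epsilon$.

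Let $q_i=\Pr(x_i=1)$ and $p=\min_i\min(q_i,1-q_i)\ge\epsilon$. The theorem of [6] allows
$$m^*=\Big(\frac{64}{\epsilon^2\gamma^5}\Big)^2\Big(\frac{2n}{\epsilon}\Big)^{4d}\ln\frac{32dn^3}{\delta},\qquad\text{where}\quad \frac1\gamma=\max\Big\{\sum_i\frac{q_i}{1-q_i},\ \sum_i\frac{1-q_i}{q_i}\Big\},$$
examples and time $O(m^*dn^3)$. Our tests use the two scales
$$\rho=\epsilon/n,\qquad \tau=\rho^{2d+2}/n .$$

The *influence* of $x_j$ is $\mathrm{Infl}(x_j)=\Pr(f=1\mid x_j=1)-\Pr(f=1\mid x_j=0)$. For distinct $i,j,k$, conditioning both terms on $x_i$ and $x_k$ gives the *test matrix*
$$T^j_{ik}=\big(\mathrm{Infl}(x_j\mid x_i=\alpha,\ x_k=\beta)\big)_{\alpha,\beta\in\{0,1\}} .$$
Let $\sigma(T)$ be the smaller singular value of a $2\times2$ matrix $T$, that is, its distance in operator norm from the singular matrices. A $2\times 2$ matrix with entries of absolute value at most $M$ has norm at most $2M$. Hence such a matrix satisfies
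$$\sigma(T)\ge|\det T|/(2M). \tag{1}$$
For the same reason, changing each entry of $T$ by less than $\tau/4$ changes $\sigma(T)$ by less than $\tau/2$.

## 3 THE LEARNING ALGORITHM

For the analysis we put the target in *positive form*. Delete the subtrees attached by zero weights, and absorb constant perceptrons into thresholds. A weight $-1$ on $y$ is a weight $+1$ on $1-y$ with a shifted threshold, and the complement of a unit-weight perceptron is a unit-weight perceptron of the complemented inputs. So all negations can be pushed down to the variables, which we complement as needed. Finally, bypass the perceptrons that have one input, and merge every AND into an AND parent and every OR into an OR parent.

Each remaining node computes an original node or its complement, so $\epsilon$ is still valid, and the depth has not grown. Each perceptron now has $v\ge2$ children and outputs 1 iff their sum is at least an integer $t\in\{1,\dots,v\}$. It is an OR if $t=1$ and an AND if $t=v$. Lemmas 2–5 concern this form and the variables that occur in it.

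We begin with three facts about sums of bits.

**Lemma 1** *Let $Z$ be a sum of $N<n$ independent bits, each taking both values with probability at least $\epsilon$. For integers $u$, let $\pi_u=\Pr(Z=u)$.*

1. *If $u\le w$, then $\pi_u\pi_w-\pi_{u-1}\pi_{w+1}\ge\pi_u\pi_w/n$.*
2. *If $s$ is an integer with $\Pr(Z\le s)\ge\epsilon$ and $\Pr(Z\ge s)\ge\epsilon$, then $\pi_s\ge\rho$.*
3. *If an interval $J$ of integers meets $\{0,\dots,N\}$, then $\Pr(Z\in J)\ge\rho\Pr(Z\in J\pm1)$ for either sign.*

**Proof:** (1) Take two independent copies of the bits, with sums $Z$ and $Z'$, and condition on their coordinatewise sum. If it has $c$ twos and $\ell$ ones, then $Z+Z'=2c+\ell$ and $Z-c$ is binomial with parameters $(\ell,1/2)$. Whenever $(Z,Z')=(u-1,w+1)$ is possible, the ratio of its conditional probability to that of $(u,w)$ is
$$\binom{\ell}{u-1-c}\Big/\binom{\ell}{u-c}=\frac{u-c}{w+1-c}\le1-\frac1n .$$
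Now average over the conditioning.

(2) By (1) with $u=w$, the positive sequence $\pi_0,\dots,\pi_N$ is log-concave, hence unimodal. So $\pi_s$ is the largest term of one of the two tails, and that tail has at most $n$ nonzero terms.

(3) A bit vector with sum in $J\pm1$ can be turned into one with sum in $J$ by changing at most one bit. This multiplies its probability by at least $\epsilon$, and each resulting vector arises at most $N+1\le n$ times. □

Call a node $y$ *pivotal* for a node $g$ on its path to the root if forcing $y$ to 0 and to 1 gives different values of $g$. Let $\mathrm{Infl}_g(y)$ be the probability of this event, so that $\mathrm{Infl}_y(y)=1$. By monotonicity and independence, $\mathrm{Infl}_f(x_j)=\mathrm{Infl}(x_j)$. The first part of the next lemma will identify the weights.

**Lemma 2**

1. *If $y$ lies $e$ edges below $g$, then $\mathrm{Infl}_g(y)\ge\rho^e$.*
2. *Every node $y$ has a variable $x_k\in V(y)$ with $\mathrm{Infl}_y(x_k)\ge2\rho$. We fix one and call it the* leader *of $y$.*

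**Proof:** (1) Let $b$ be a child of a perceptron with threshold $t$, and let $Y$ be the sum of the other children. Then $b$ is pivotal for its parent iff
$$Y=t-1. \tag{2}$$
Output 0 implies $Y\le t-1$, and output 1 implies $Y\ge t-1$. So (2) has probability at least $\rho$ by Lemma 1(2). The node $y$ is pivotal for $g$ iff (2) holds at each of the $e$ edges between them. These events involve disjoint sets of variables and are therefore independent.

(2) Resampling all the variables changes $y$ with probability at least $2\epsilon(1-\epsilon)\ge\epsilon$. If we resample them one at a time, the step for $x_k\in V(y)$ changes $y$ with probability $2q_k(1-q_k)\mathrm{Infl}_y(x_k)\le\mathrm{Infl}_y(x_k)/2$. Hence these influences sum to at least $2\epsilon$. □

We turn to the skeleton. Fix $x_j$. It is pivotal for $f$ iff (2) holds at every ancestor $g$ of $x_j$, where $b$ is the child of $g$ leading to $x_j$. We write these conditions as *constraints*, each on its own *block* of variables.

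* **(A)** If $g$ is neither an AND nor an OR, keep (2) as one constraint, with block $V(g)\setminus V(b)$.
* **(B)** If $g$ is an AND, split (2) into the constraints $h=1$, one for each child $h\ne b$, with blocks $V(h)$. If $g$ is an OR, do the same with $h=0$.

The blocks partition the variables other than $x_j$, so the constraints are independent. Let $B_j(i)$ denote the block that contains $x_i$.

**Lemma 3** *The sets $B_j(i)\setminus B_i(j)$, for $i\ne j$, are exactly the sets $V(a)$ of the nodes $a$ other than the root.*

**Proof:** Let $g$ be the least common ancestor of $x_i$ and $x_j$, and let $a$ and $b$ be its children leading to $x_i$ and $x_j$. In case (A), $B_j(i)=V(g)\setminus V(b)$ and $B_i(j)=V(g)\setminus V(a)$. In case (B), $B_j(i)=V(a)$ and $B_i(j)=V(b)$. Either way the difference is $V(a)$. Every node other than the root has a sibling, and so occurs as $a$. □

It remains to find the blocks. A constraint whose block has more than one variable always has the form
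$$Y=y_1+\dots+y_r\in I,\qquad I=\{s\},\ [s,\infty)\ \text{or}\ (-\infty,s],\qquad 0<s<r,\qquad \Pr(Y=s)\ge\rho, \tag{3}$$
where the $y_l$ are sibling nodes whose sets $V(y_l)$ partition the block. In case (A), take $s=t-1$. In case (B), let the $y_l$ be the children of $h$, and let $t_h$ be its threshold. The constraint $h=1$ reads $Y\ge t_h$, where $t_h<r$ because $h$ is not an AND. The constraint $h=0$ reads $Y\le t_h-1$, where $t_h>1$ because $h$ is not an OR. In both cases Lemma 1(2) gives $\Pr(Y=s)\ge\rho$, since $h$ takes each value with probability at least $\epsilon$.

**Lemma 4** *Fix $x_j$ and its blocks.*

1. *If $x_i$ and $x_k$ lie in different blocks, then $\sigma(T^j_{ik})=0$.*
2. *Within each block, the pairs $\{x_i,x_k\}$ with $\sigma(T^j_{ik})\ge\tau$ form a connected graph.*

**Proof:** Write $T=T^j_{ik}$. Its entry $(\alpha,\beta)$ is the probability that all constraints hold, given $x_i=\alpha$ and $x_k=\beta$. If the two variables lie in different blocks, this is a function of $\alpha$ times a function of $\beta$. So $T$ is singular, which proves (1).

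For (2), take a constraint of the form (3). We show that $\sigma(T)\ge\tau$ whenever $x_k$ is the leader of one summand and $x_i$ lies in the subtree of another. As $r\ge2$, this joins the leaders to each other and every variable of the block to a leader.

Say $x_i\in V(y_1)$ and $x_k$ is the leader of $y_2$. Put
$$Z=y_3+\dots+y_r,\qquad \pi_u=\Pr(Z=u),\qquad \phi_u=\Pr(Z+u\in I),\qquad M=\max(\phi_0,\phi_1,\phi_2),$$
and let $R$ be the probability that all the other constraints hold. Then
$$T=R\cdot P\begin{pmatrix}\phi_0&\phi_1\\ \phi_1&\phi_2\end{pmatrix}Q^{\mathsf T},$$
where $P_{\alpha u}=\Pr(y_1=u\mid x_i=\alpha)$ and $Q_{\beta u}=\Pr(y_2=u\mid x_k=\beta)$. These are stochastic matrices with determinants $\mathrm{Infl}_{y_1}(x_i)$ and $\mathrm{Infl}_{y_2}(x_k)\ge2\rho$. The entries of $T$ lie in $[0,RM]$, so inequality (1) gives
$$\sigma(T)\ \ge\ \rho\cdot R\,\mathrm{Infl}_{y_1}(x_i)\cdot\frac{\phi_1^2-\phi_0\phi_2}{M}. \tag{4}$$

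*The factor $R\,\mathrm{Infl}_{y_1}(x_i)$ is at least $\rho^{2d-2}$.* In case (A), $R$ is the probability of at most $d-1$ independent events of the form (2), and $x_i$ is at most $d-1$ edges below $y_1$. In case (B), $R\ge\mathrm{Infl}(x_j)\ge\rho^d$, and $x_i$ is at most $d-2$ edges below $y_1$.

*The last factor is at least $\rho^3/n$.* Complementing all the $y_l$ turns $(-\infty,s]$ into $[r-s,\infty)$ and exchanges $\phi_0$ with $\phi_2$. So we may assume that $I$ is $\{s\}$ or $[s,\infty)$. In the first case $(\phi_0,\phi_1,\phi_2)=(\pi_s,\pi_{s-1},\pi_{s-2})$. In the second, $\phi_1=\phi_0+\pi_{s-1}$ and $\phi_2=\phi_1+\pi_{s-2}$. In both, Lemma 1(1) yields
$$\phi_1^2-\phi_0\phi_2=\pi_{s-1}\phi_1-\pi_{s-2}\phi_0=\sum_{w\in I-1}(\pi_{s-1}\pi_w-\pi_{s-2}\pi_{w+1})\ \ge\ \frac{\pi_{s-1}\phi_1}{n}.$$
Since $0\le s-1\le r-2$, Lemma 1(3) applies to $J=I-1$ and to $J=\{s-1\}$. It gives
$$\phi_1\ge\rho M,\qquad \pi_{s-1}\ge\rho\max(\pi_{s-2},\pi_{s-1},\pi_s)\ge\rho\Pr(Y=s)\ge\rho^2,$$
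as required.

Substituting both bounds into (4), we get $\sigma(T)\ge\rho^{2d+2}/n=\tau$. □

Once the children of a perceptron are known, its threshold is the one that gives the largest covariance with the label.

**Lemma 5** *Let $g$ be a perceptron with threshold $t$, let $S$ be the sum of its children, and let $g_s$ be the indicator of $S\ge s$. Then $\mathrm{Cov}(f,g_t)\ge\mathrm{Cov}(f,g_s)+\tau$ for every integer $s\ne t$.*

**Proof:** Given the variables in $V(g)$, the expectation of $f$ is a constant plus $\mathrm{Infl}_f(g)\cdot g$. Hence
$$\mathrm{Cov}(f,g_t-g_s)=\mathrm{Infl}_f(g)\,\mathrm{Cov}(g,g-g_s)=\mathrm{Infl}_f(g)\cdot\begin{cases}\Pr(g=0)\Pr(t\le S<s)&\text{if } s>t,\\ \Pr(g=1)\Pr(s\le S<t)&\text{if } s<t.\end{cases}$$
A given child is pivotal for $g$ with probability at least $\rho$, independently of its own value. So $\Pr(S=t)$ and $\Pr(S=t-1)$ are both at least $\epsilon\rho$. The gap is therefore at least $\rho^{d-1}\cdot\epsilon\cdot\epsilon\rho\ge\tau$. □

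We can now state the learner. A hat denotes an estimate computed from empirical frequencies (a frequency conditioned on an unobserved event is taken to be 0).

**Algorithm LearnBlocks**

1. Draw $m$ examples.
2. *Weights.* Discard $x_i$ if $|\widehat{\mathrm{Infl}}(x_i)|\le\tau/2$, and complement it if $\widehat{\mathrm{Infl}}(x_i)<-\tau/2$. If no variable remains, return the majority label. If one remains, return that literal.
3. *Blocks.* For each remaining $x_j$, form the graph on the other remaining variables in which $x_i$ and $x_k$ are adjacent iff $\sigma(\widehat T^j_{ik})>\tau/2$. Let $\widehat B_j(i)$ be the component of $x_i$.
4. *Skeleton.* Order by inclusion the distinct sets $\widehat B_j(i)\setminus\widehat B_i(j)$ and the set of all remaining variables. (Stop if they do not form a tree.)
5. *Thresholds.* From the leaves upward, give each node $g$ with $v\ge 2$ children the threshold $s\in\{1,\dots,v\}$ that maximizes $\widehat{\mathrm{Cov}}(f,g_s)$. Undo the complementations and return the network.

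**Theorem 1** *Under product distributions, **LearnBlocks** exactly learns every μ-perceptron network of depth at most $d$, with weights in $\{-1,0,+1\}$ and arbitrary thresholds, from any number*
$$m\ \ge\ m_0=\frac{64}{p^3\tau^2}\ln\frac{16n^3}{\delta}$$
*of examples. It uses $O(mn^3)$ arithmetic operations. Moreover $m_0\le m^*$, so the sample and time bounds of [6] hold.*

**Proof:** *Estimates.* Consider the following probabilities:

* $\Pr(f=1)$, and its versions conditioned on the values of one or three variables;
* $\Pr(g_s=1)$ and $\Pr(f=g_s=1)$, for each perceptron $g$ of the positive form and each $s\in\{1,\dots,v\}$.

This list does not depend on the sample. The tree has fewer than $2n$ edges, so the list has at most $8n^3$ entries. Each conditioning event has some probability $q\ge p^3$.

Hoeffding's inequality [5] states that the mean of $K$ independent, identically distributed bits differs from its expectation by $\xi$ or more with probability at most $2e^{-2K\xi^2}$. Take $\xi=\tau/8$, and average over the binomial number $K$ of examples that satisfy the condition. A given estimate errs by $\xi$ or more with probability at most
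$$2\big(1-q(1-e^{-2\xi^2})\big)^m\le2e^{-mq\xi^2}\le\delta/(8n^3).$$
So with probability at least $1-\delta$, every error is below $\tau/8$. Then influences and matrix entries have error below $\tau/4$, singular values have error below $\tau/2$, and covariances have error below $3\tau/8$.

*Correctness.* Assume these error bounds. A variable absent from the positive form has influence 0. By Lemma 2, every other variable has influence of absolute value at least $\rho^d\ge\tau$, and the sign is negative exactly when the variable must be complemented. So step 2 is correct. By Lemma 4, the components in step 3 are exactly the blocks. By Lemma 3, step 4 lists the sets $V(a)$ of all nodes. Distinct nodes have distinct sets because each perceptron has at least two children, so inclusion gives the skeleton. By Lemma 5 and induction from the leaves, step 5 finds every threshold.

*Time.* The test matrices cost $O(mn^3)$ and the components cost $O(n^3)$. Step 4 radix-sorts $O(n^2)$ bit vectors of length $n$ and compares the fewer than $2n$ distinct ones, which costs $O(n^3)$. Steps 2 and 5 cost $O(mn)$.

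*Sample size.* The two sums defining $1/\gamma$ add up to at least $2n$, and one of them contains the term $(1-p)/p\ge1/(2p)$. Thus $n\le1/\gamma$ and $1/p\le2/\gamma$, and
$$m_0=\frac{64\,n^6}{p^3\epsilon^4}\Big(\frac n\epsilon\Big)^{4d}\ln\frac{16n^3}{\delta}\ \le\ \frac{512}{\gamma^9\epsilon^4}\Big(\frac n\epsilon\Big)^{4d}\ln\frac{16n^3}{\delta}\ \le\ m^*.\qquad\square$$

A learner that knows neither $p$ nor $\gamma$ can choose its sample size using $p\ge\epsilon$.

The noise tolerance claimed in [6] follows from the same proof. Suppose each label is flipped independently with probability $\eta\le\eta_0<1/2$, where $\eta_0$ is known. The expected label is then $\eta+(1-2\eta)f(\mathbf x)$, so every influence, test matrix and covariance is multiplied by $1-2\eta$. It suffices to replace $\tau$ by $(1-2\eta_0)\tau$ in the algorithm and in $m_0$.
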